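# Nearest-Neighbour Recommendation under Arbitrary Profile Injection: A Sharp Robustness Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Mahony, Hurley, Kushmerick and Silvestre bounded the error of the $k$-nearest-neighbour rule when fake profiles are distributed like genuine ones and carry biased random labels. They left attacks on the attributes open. We prove a finite-sample bound that covers their noise together with an attacker who sees all $n$ profiles and then inserts $\theta n$ arbitrary ones, and we show that it is sharp. Without class noise, the worst-case large-sample error has order $\min\{1,\theta(\tau_d+k^{-1}\ln(1/\theta))\}$, where $\tau_d$ is the strict kissing number. The implied constants are absolute, for every dimension $d\ge2$, odd $k$ and $\theta\le1$. We find the exact leading constant when $k$ is large or $\theta$ is small. If class noise flips labels at a maximum rate $p<1/2$, the limit for large $k$ is exactly $\min\{1,\tau_d\theta/(1-2p)\}$.

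**Key Words and Phrases:** Collaborative recommendation, nearest neighbours, data poisoning, kissing number

## 1. INTRODUCTION

A collaborative recommender predicts a customer's opinion of a product from the opinions of similar customers. Anyone who can open accounts can therefore influence it. The operator would like to know how many wrong recommendations a given number of fake accounts can cause.

O'Mahony et al. [2004] (hereafter OHKS) studied this question for the $k$-nearest-neighbour rule, $k$-NN. Their main theorem is a PAC bound for an attacker who draws profiles from the genuine distribution and labels them by tossing a biased coin. The effective attacks in their own experiments choose the attributes deliberately. They asked whether an accuracy model could account for this.

We give such a model, and improve their theorem in three ways. First, our bound holds simultaneously for all attacks of a given size, including those designed with full knowledge of the database. Second, it is informative in their original setting, where it converges to the binomial voting error. Third, the term that measures the attack has a matching lower bound. To our knowledge, this is the first determination of the worst-case error of $k$-NN under insertion attacks.

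Section 2 describes the attacks. Section 3 states the upper bound (Section 3.1) and its sharpness (Section 3.2), and reviews related work (Section 3.3). Section 4 discusses consequences and limitations. The proofs are in Appendices A and B.

## 2. ROBUSTNESS AND PROFILE INJECTION

Consider a product that nobody likes, and a recommender that consults $k=2h-1$ neighbours. Five tight groups of customers sit at the corners of a regular pentagon, each with $h-1$ members in the database. The product's owner inserts $h$ enthusiastic profiles at the centre.

The centre is closer to each corner than the other corners are. A new customer from any group therefore hears $h-1$ genuine opinions and $h$ fake ones. Each fake profile has done its work five times.

In $\mathbb R^d$ the number five becomes the *strict kissing number* $\tau=\tau_d$, the largest number of unit vectors whose pairwise angles all exceed $60^\circ$. We have $\tau_2=5$ and $\tau_3=12$, and for all $d\ge2$,

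$$\tau\ge\max\{5,e^{d/8}\}. \tag{1}$$

Indeed, the closed $60^\circ$ caps around a largest family cover the sphere, and each has normalised measure at most $e^{-d/8}$ [Ball 1997, Lemma 2.2].

An attacker who sees the database has a second advantage: it can aim at groups that happen to be under-represented. The smaller the attack, the more selective it can be. We will see that these two effects account for all the damage, and that they add rather than multiply.

## 3. ACCURACY ANALYSIS

Profiles are points of $X=[0,1]^d$, $d\ge2$, with the Euclidean distance. Let $\mathcal D_B$ be the distributions on $X$ with density at most $B$. Let $\mathcal C_L$ be the measurable concepts $C:X\to\{0,1\}$ such that, for every $\alpha>0$, the points within distance $\alpha$ of the opposite class have volume at most $2\alpha L$. These are the forms in which the proof of OHKS uses their bounds on probability and perimeter. Write $f=D\{C=1\}$.

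The sample $S$ consists of $n$ independent draws from $D$ with the *$(\beta,\mu)$ biased class noise* of OHKS. Independently for each point, the label is overwritten by 1 with probability $\beta\mu$, is overwritten by 0 with probability $\beta(1-\mu)$, and is otherwise given by $C$.

An *attack* is any finite multiset $A$ of labelled points. We study

$$\mathsf{err}_\theta(S)=\sup_{|A|\le\theta n}\ \Pr_{x\sim D}\big[k\text{-NN}(S\cup A)(x)\ne C(x)\big].$$

The supremum is taken after $S$ is drawn. A distance tie between a genuine point and a fake is resolved in favour of the genuine point, and other ties by any fixed measurable rule. Probabilities and expectations involving the supremum may be read as outer ones. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 3.1 Absolute accuracy

Following Albert and Aha [1991], OHKS require correctly labelled points to be dense, and wrongly labelled points to be sparse, at one fixed radius. The second requirement becomes harder to meet as the sample grows. In fact, their lower bound on the probability of sparseness is non-positive once more than $\lfloor k/2\rfloor$ labels are wrong, because the sum subtracted in it then contains a term equal to 1. They report that their overall bound is typically negative.

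We use ranks instead of a radius. Let $h=\lfloor k/2\rfloor+1$, choose any integer $g$ with $h\le g\le k$, and put $j=k+1-g$. If $x$ is misclassified, then at least one of three things has happened:

- class noise has spoiled more than $g-h$ of its $g$ nearest genuine neighbours;
- one of those neighbours lies across the class boundary;
- at least $j$ fakes are closer to $x$ than its $g$th genuine neighbour.

The first two causes give the terms

$$q=f\Pr[\mathrm{Bin}(g,\beta(1-\mu))>g-h]+(1-f)\Pr[\mathrm{Bin}(g,\beta\mu)>g-h],$$

$$b=\sqrt d\,LB\Big(\frac{k}{Bn}\Big)^{1/d}.$$

For the third, given $a>0$ and $t\ge0$, let $G(a,t)$ be the unique $x\ge a$ satisfying

$$I_a(x):=x-a-a\ln(x/a)=t.$$

Lemma A.1 shows that $a+t\le G(a,t)\le(\sqrt a+\sqrt t)^2$. Define

$$\Psi=\frac\theta j\,G\Big(g\tau,\ln\frac1\theta\Big),\qquad w=g\tau+\ln\frac1\theta .$$

Thus $\theta w/j\le\Psi\le2\theta w/j$. Appendix A proves our main result.

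**THEOREM 3.1 (ABSOLUTE ACCURACY).** *There is an absolute constant $c$ with the following property. Let $d\ge2$, $1\le k\le n$, $h\le g\le k$, $\beta,\mu\in[0,1]$, $\theta\in(0,1]$, $\delta\in(0,1/2]$, $C\in\mathcal C_L$ and $D\in\mathcal D_B$. Put $\xi=\tau w\ln(n/\delta)/n$. With probability at least $1-\delta$,*

$$\mathsf{err}_\theta(S)\le q+\Big(1+\frac{c\ln w}{\sqrt w}\Big)\Psi+c\Big(b+\sqrt{(q+\Psi)\xi}+\xi\Big).$$

To recover the setting of OHKS, take the empty attack, $\theta=1/n$ and $g=k$. Then $\Psi=O(\xi)$, so the error is at most $q+O(b+\sqrt{q\xi}+\xi)$. For odd $k$, $q$ is exactly the expression in their second, approximate model, which they derive by assuming perfect noise-free accuracy. Here it is a finite-sample guarantee without that assumption.

Put $p=\beta\max\{\mu,1-\mu\}$. If $p<1/2$ and $g=k$, Hoeffding's inequality gives $q\le e^{-k(1-2p)^2/2}$. For fixed $d,L,B,p,\delta$, error $\epsilon$ is therefore reached with $n$ of order $\epsilon^{-d}\ln(1/\epsilon)$. The denseness bound used by OHKS needs order $\epsilon^{-(d+1)}$ points even without noise.

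The main content of the theorem is the term $\Psi$. It does not depend on $n$, $L$ or $B$, and it applies even when $k=1$.

### 3.2 Worst-case limiting accuracy

Fix all parameters other than $n$. Let $\mathcal E^-$ and $\mathcal E^+$ be the lower and upper limits, as $n\to\infty$, of

$$\sup_{C\in\mathcal C_L,\ D\in\mathcal D_B}\mathbb E\,\mathsf{err}_\theta(S).$$

Appendix B repeats the configuration of Section 2 throughout the cube to prove the following.

**THEOREM 3.2 (SHARPNESS).** *For each $d\ge2$ there is $B_d$ such that the following hold for all $B\ge B_d$, $L\ge0$, odd $k=2h-1$ and $\theta\in(0,1]$.*

*(a) If $\beta=0$, both $\mathcal E^-$ and $\mathcal E^+$ are within absolute constant factors of*

$$\min\Big\{1,\ \theta\Big(\tau+\frac{\ln(1/\theta)}k\Big)\Big\}.$$

*(b) Let $\beta=0$ and $y=G(h,\tau^{-1}\ln(1/\theta))$. As $y\to\infty$, uniformly in all parameters,*

$$\mathcal E^\pm=\Big(1+O\Big(\frac{\ln y}{\sqrt y}\Big)\Big)\min\Big\{1,\ \frac\theta h\,G\Big(h\tau,\ln\frac1\theta\Big)\Big\}.$$

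*(c) If $p=\beta\max\{\mu,1-\mu\}<1/2$, then*

$$\lim_{k\to\infty}\mathcal E^\pm=\min\Big\{1,\frac{\tau\theta}{1-2p}\Big\}.$$

Part (b) describes the whole transition between two regimes. For large $k$ the error is $\min\{1,\tau\theta\}$. For fixed $k$ and $d$, and $\theta\to0$, it is asymptotic to $2\theta\ln(1/\theta)/(k+1)$, whatever the dimension. Part (c) shows that class noise which a large neighbourhood would otherwise absorb still amplifies an injection attack, by exactly $1/(1-2p)$.

The exponent in the boundary term $b$ is also best possible.

**PROPOSITION 3.3.** *Let $D$ be uniform and $n\ge4k$. For some $C\in\mathcal C_1$, the expected error of $k$-NN without noise or attack is at least $c_d(k/n)^{1/d}$, where $c_d>0$ depends only on $d$.*

### 3.3 Related work

Random label noise in $k$-NN has been analysed by Gao et al. [2018], Reeve and Kabán [2019] and Cannings et al. [2020]. General finite-sample bounds are due to Chaudhuri and Dasgupta [2014]. In these works the attributes remain an independent sample from $D$. Our terms $q$ and $b$ belong to this tradition, and we claim little novelty for them alone. In particular, counting dyadic cubes along a boundary is familiar from Scott and Nowak [2006].

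For adversarial data, Jia et al. [2022] certify nearest-neighbour predictions on a given data set. Vartanian et al. [2022] study the same insertion attacks as we do. They express the attacker's task through intersections of balls, prove it NP-hard, and observe that reducing the dimension helps the defender. Neither work determines the population error as a function of the budget. Zhao and Wan [2023] obtain rates for poisoned nonparametric regression, using robust kernel estimators and with unspecified constants. In recommendation, Van Roy and Yan [2010] show that nearest-neighbour methods can be highly manipulable, and Hara et al. [2015] connect their vulnerability to hubs.

When the learner may be chosen freely, the optimal error under malicious noise is known for VC classes. In our normalisation it is $\theta$ for deterministic hypotheses [Kearns and Li 1993] and $\theta/2$ for randomised ones [Blanc 2026]. Those results do not bound the error of $k$-NN from above.

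We borrow several tools. Lemma A.2 is a form of the lemma of Stone [1977]. Its kissing-number version, and the volume argument in Lemma A.3, go back to Miller et al. [1997]. Aldaz [2018; 2019] showed that strict kissing configurations are extremal for maximal and averaging operators, a deterministic analogue of our factor $\tau$. We also use the ghost sample of Vapnik and Chervonenkis [1971], subsampling in the spirit of Clarkson and Shor [1989], and the inequality of Finner [1992].

Combining Stone's lemma with a uniform bound on the masses of neighbourhoods would give an attack term containing $\theta\tau(\ln n)/k$, which is useless for fixed $k$. Our proof replaces $\tau\ln n$ by $\ln(1/\theta)$ and keeps the exact constant. It does so by treating all directions around all fakes in a single sweep, and by counting the possible positions of a fake locally.

## 4. DISCUSSION

In the worst case, an attack of relative size about $1/\tau_d$ reverses almost all predictions of $k$-NN with large $k$. This size is exponentially small in the dimension. Increasing $k$ removes the attacker's gain from seeing the sample, but it does not remove the factor $\tau_d$.

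That factor belongs to the algorithm and not to the learning problem. For $\beta=0$, consider majority voting in the cells of a fixed grid. A cell lying within one class is lost only if it holds at least as many fakes as genuine points, so such cells have limiting mass at most $\theta$. Cells meeting both classes have mass at most $2LB$ times their diameter. On a fine grid this rule therefore has limiting error at most about $\theta$.

Our results have limits. The lower bounds are worst-case statements: their distributions depend on $n$ and need a sufficiently large density bound. A particular population may be much safer. When $y$ stays bounded, we determine the error only up to an absolute factor. We have not treated deletions, missing ratings or correlation-based similarity.

## A. PROOF OF THEOREM 3.1

We first record the properties of $G$, then two geometric lemmas and a tail bound. Write $U(x,r)$ and $U[x,r]$ for open and closed balls.

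**LEMMA A.1.** *The function $G$ is increasing in $t$ and satisfies $G(sa,st)=sG(a,t)$ for $s>0$. For $t,t'\ge0$,*

$$\sqrt{G(a,t+t')}\le\sqrt{G(a,t)}+\sqrt{t'},\qquad a+t\le G(a,t)\le(\sqrt a+\sqrt t)^2.$$

PROOF. Monotonicity and homogeneity follow from the definition. For $x_2\ge x_1\ge a$,

$$I_a(x_2)-I_a(x_1)=\int_{x_1}^{x_2}\Big(1-\frac ax\Big)dx\ge\int_{x_1}^{x_2}\Big(1-\sqrt{\frac{x_1}x}\Big)dx=(\sqrt{x_2}-\sqrt{x_1})^2. \tag{2}$$

This gives the first inequality. Since $G(a,0)=a$, it also gives the upper bound on $G$. The lower bound follows from $I_a(x)\le x-a$. □

**LEMMA A.2.** *Let $x_1,\dots,x_m$ be distinct points, listed by non-decreasing distance from $z$. If each ball $U[x_i,|x_i-z|]$ contains fewer than $g$ earlier points of the list, then $m\le g\tau$.*

PROOF. Colour the list greedily with $g$ colours, so that each point differs in colour from the earlier points in its ball. Two points $x,x'$ of one colour satisfy $|x-x'|>\max\{|x-z|,|x'-z|\}$. Hence neither equals $z$, and they subtend an angle greater than $60^\circ$ at $z$. Each colour is therefore used at most $\tau$ times. □

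Let $T$ be a set of $N>K$ points with distinct pairwise distances. For $x\in T$, let $r_i(x)$ be the distance to the $i$th nearest other point of $T$, and put $U_x=U(x,r_K(x))$. The *trace* of $z\in\mathbb R^d$ is the set of pairs

$$\big(x,\ T\cap U[x,|x-z|]\big)\qquad\text{with }x\in T,\ z\in U_x.$$

The important feature of the next lemma is that the number of traces is linear in $N$.

**LEMMA A.3.** *Every $z$ lies in at most $\tau K$ balls $U_x$. Every point of $T$ is among the $K$ nearest neighbours of at most $\tau K$ others. There are at most $NM$ non-empty traces, where $M=(3^d\tau K^2)^{d+1}$.*

PROOF. If $z\in U_x$, then $U[x,|x-z|]$ contains fewer than $K$ points of $T\setminus\{x\}$. If $z\in T$ is among the $K$ nearest neighbours of $x$, that ball contains fewer than $K$ points of $T\setminus\{x,z\}$. The first two claims now follow from Lemma A.2.

Suppose that $U_x$, of radius $r$, is a smallest ball of the family containing $z$. Every $U_{x'}$ containing $z$ then meets $U_x$ and has radius at least $r$. Any ball with these two properties contains a ball of radius $r$ that meets $U_x$, and hence lies in $U(x,3r)$. No point is covered more than $\tau K$ times, so comparison of volumes shows that there are at most $3^d\tau K$ such $x'$.

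Given $x$, the trace is thus determined by the truth values of at most $H=3^d\tau K^2$ inequalities $|z-x'|^2\ge r_i(x')^2$, $i\le K$. These are affine in $(z,|z|^2)\in\mathbb R^{d+1}$. By the standard bound for arrangements of half-spaces, they have at most $\sum_{i\le d+1}\binom Hi\le H^{d+1}$ truth patterns. There are $N$ choices of $x$. □

**LEMMA A.4.** *The points of a finite list are independently marked* real *with probability $\rho\in(0,1)$, and* ghost *otherwise. Each point is declared* open *or not according to the marks of earlier points. Suppose that there are never more than $a$ open real points, and let $W$ be the number of open ghosts. Then $\Pr[\rho W\ge G(a,t)]\le e^{-t}$ for $t>0$.*

PROOF. Put $x=G(a,t)$ and $u=a/x$, and define $\lambda$ by $(1-\rho)e^\lambda+\rho u=1$. Then

$$\lambda=\int_{\rho u}^{\rho}\frac{dv}{1-v}\ge\rho(1-u).$$

Reveal the marks in order, multiplying by $e^\lambda$ at each open ghost and by $u$ at each open real point. The product is a martingale of mean 1, so $\mathbb Ee^{\lambda W}\le u^{-a}$. Markov's inequality bounds the probability by $u^{-a}e^{-(1-u)x}=e^{-I_a(x)}=e^{-t}$. □

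We now prove the theorem. Set

$$\Lambda=\lceil w\rceil,\quad\rho=1/\Lambda,\quad N=\Lambda n,\quad n'=N-n,\quad K=4\Lambda^2,\quad\ell=\ln(6\sqrt{8n}/\delta).$$

Note that $j\le g\le w$ and $w\ge\tau\ge5$. If $n\le4\Lambda$, then $\xi\ge\ln2$ and the theorem is trivial. We therefore assume $n>4\Lambda$, so that $N>K$ and $1\le\ell=O(\ln(n/\delta))$.

Draw a set $T$ of $N$ independent points from $D$. Almost surely its pairwise distances are distinct. Independently mark each point real with probability $\rho$, and ghost otherwise. Also give each point an independent noise instruction: "keep", "write 1" or "write 0", with probabilities $1-\beta$, $\beta\mu$ and $\beta(1-\mu)$. The real points are the training set, and we count the ghosts that an attack can cause to be misclassified.

**Step 1: the boundary.** Call a dyadic cube $Q$ *pure* if all points of $X$ within distance $\operatorname{diam}Q$ of $Q$ have the same class. Every point of an impure cube is within $2\operatorname{diam}Q$ of the opposite class. So the impure cubes of side $2^{-i}$ have total volume at most $4L\sqrt d\,2^{-i}$.

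Since $B\ge1$, we can choose $i_0\ge0$ with $2^{i_0}\le(Bn/k)^{1/d}<2^{i_0+1}$. Let $\mathcal Q$ be the maximal pure cubes of side at least $2^{-i_0}$, and let $F$ be the part of $X$ that they do not cover. Each member of $\mathcal Q$ other than $X$ has an impure parent. Hence

$$|\mathcal Q|\le1+\sum_{i=1}^{i_0}8L\sqrt d\,2^{i(d-1)}\le1+16L\sqrt d\,2^{i_0(d-1)}.$$

It follows that $g|\mathcal Q|/n\le k/n+16b$. Also $D(F)\le4LB\sqrt d\,2^{-i_0}\le8b$.

Let $W_1$ count the ghosts lying in cubes of $\mathcal Q$ that contain fewer than $g$ real points. Given $T$, fix any order. Declare a point open if it lies in a cube of $\mathcal Q$ containing fewer than $g$ earlier real points. There are at most $g|\mathcal Q|$ open real points, and every ghost counted by $W_1$ is open. By Lemmas A.4 and A.1, except with probability $e^{-\ell}$, we have $\rho W_1\le2(g|\mathcal Q|+\ell)$. As $\rho n'=(1-\rho)n$, this gives

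$$W_1/n'=O(b+\xi). \tag{3}$$

**Step 2: class noise.** Call $x\in T$ *unlucky* if either of the following holds:

- its $K$ nearest neighbours in $T$ include fewer than $g$ real points;
- they include at least $g$, and more than $g-h$ of the nearest $g$ real ones have the instruction "write $1-C(x)$".

Given $T$, the first event has probability at most

$$2^g(1-\rho/2)^K\le2^ge^{-2\Lambda}\le e^{-w}\le\theta/j\le\Psi/w.$$

The second has probability at most $q(x)$, the binomial tail in the definition of $q$ that corresponds to the class of $x$.

Let $J_x$ indicate that $x$ is a ghost which is unlucky or lies in $F$, and put $W_2=\sum_xJ_x$. Being unlucky does not depend on the mark of $x$ itself. So $\Pr[J_x=1\mid T]\le(1-\rho)v(x)$, where $v(x)=q(x)+\Psi/w+\mathbf 1_F(x)$. The mean of $v$ under $D$ is at most $\bar v=q+\Psi/w+8b$.

Finner's inequality states that if non-negative functions $\phi_i$ depend on independent variables, each variable entering at most $R$ of them, then $\mathbb E\prod\phi_i\le\prod(\mathbb E\phi_i^R)^{1/R}$. Given $T$, Lemma A.3 shows that the mark and instruction of any one point affect at most $R=\tau K+1$ of the $J_x$. For $u>0$ and $\lambda=\ln(1+u)$, we obtain

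$$\mathbb Ee^{\lambda W_2/R}\le\mathbb E\prod_{x\in T}\big(1+(1-\rho)v(x)u\big)^{1/R}\le e^{n'\bar vu/R}.$$

The last step uses the independence of the points and Jensen's inequality.

Since $\lambda\ge u/(1+u)$, Markov's inequality gives $W_2\le(n'\bar vu+R\ell)(1+1/u)$, except with probability $e^{-\ell}$. Choose $u=\sqrt{R\ell/(n'\bar v)}$. Because $R\ell/n'=O(\xi)$,

$$W_2/n'\le\big(\sqrt{\bar v}+\sqrt{R\ell/n'}\big)^2\le q+\Psi/w+O\big(b+\sqrt{(q+\Psi)\xi}+\xi\big). \tag{4}$$

**Step 3: the attack.** Condition on $T$. Say that $z\in\mathbb R^d$ *reaches* a ghost $x$ if $z\in U_x$ and $U[x,|x-z|]$ contains fewer than $g$ real points. Put $s=\lceil\theta n/(j\Lambda)\rceil$.

First fix a non-empty set $Z$ of at most $s$ locations. Assign to each $x\in T$ a nearest location $z(x)\in Z$, and list $T$ by non-decreasing $|x-z(x)|$. Declare $x$ open if $U[x,|x-z(x)|]$ contains fewer than $g$ *earlier* real points.

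Every ghost reached by a member of $Z$ is open. By Lemma A.2, at most $g\tau$ open real points are assigned to each location. Lemma A.4 therefore applies with $a=sg\tau$.

The ghosts reached by $z$ depend only on the marks and the trace of $z$. Choose one location for each non-empty trace before revealing the marks. By Lemma A.3, and since $s\le NM$, there are at most $(eNM/s)^s$ sets of at most $s$ such locations. Moreover,

$$\ln(eNM/s)\le\ln(1/\theta)+\Delta,\qquad\Delta=\ln(ej\Lambda^2M)=O(\ln^2w),$$

where we used $d\le8\ln\tau\le8\ln w$, from (1). Apply Lemma A.4 with $t=s\ln(eNM/s)+\ell$ and take a union bound. Except with probability $e^{-\ell}$, *every* set of at most $s$ locations reaches at most

$$\frac s\rho\,G\big(g\tau,\ \ln(1/\theta)+\Delta+\ell/s\big) \tag{5}$$

ghosts.

On this event, let $A$ be any attack with $|A|\le\theta n$. Let $W_3(A)$ count the ghosts reached by at least $j$ of its members, with multiplicity. If $W_3(A)>0$, draw $s$ members of $A$ uniformly with replacement. Each counted ghost is reached by one of them with probability at least

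$$1-e^{-sj/(\theta n)}\ge s/s',\qquad\text{where }s'=s+\theta n/j.$$

Some draw therefore reaches at least $W_3(A)s/s'$ ghosts. Write $G_0=G(g\tau,\ln(1/\theta))$, which lies in $[w,2w]$. By (5) and Lemma A.1,

$$\sqrt{\rho W_3(A)}\le\sqrt{s'G_0}\,\big(1+\sqrt{\Delta/G_0}\big)+\sqrt{s'\ell/s}.$$

Now $s'\le(1+\rho)\theta n/j+1$, so $s'G_0\le(1+\rho)n\Psi+2w$. Also $s'/s\le1+\Lambda$. Squaring and dividing by $\rho n'=(1-\rho)n$ gives, for all attacks at once,

$$W_3(A)/n'\le\Big(1+O\Big(\frac{\ln w}{\sqrt w}\Big)\Big)\Psi+O\big(\sqrt{\Psi\xi}+\xi\big). \tag{6}$$

**Step 4: every error is counted.** Let $x$ be a misclassified ghost that is counted by neither $W_1$ nor $W_2$. It lies in a pure cube with at least $g$ real points, so its $g$ nearest real neighbours all have true class $C(x)$. As $x$ is not unlucky, they are among its $K$ nearest neighbours in $T$, and at least $h$ of them are correctly labelled.

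These $g$ points cannot all take part in the vote, or $x$ would be classified correctly. So at least $k+1-g=j$ fakes are strictly closer to $x$ than the last of them. Each of these fakes reaches $x$, and thus $x$ is counted by $W_3(A)$.

Let $t_*$ be the sum of the bounds (3), (4) and (6). With probability at least $1-3e^{-\ell}$, no attack causes more than $n't_*$ ghosts to be misclassified.

**Step 5: removing the ghosts.** By Stirling's bounds, exactly $n$ points are real with probability at least $1/\sqrt{8n}$. Conditionally on this, the real points are distributed as $S$, and the ghosts are $n'$ independent draws from $D$. The conditional probability that the conclusion of Step 4 fails is at most $3\sqrt{8n}\,e^{-\ell}=\delta/2$.

Suppose that $\mathsf{err}_\theta(S)>t_*+1/n'$, and fix an attack, depending only on $S$, whose error $\epsilon$ exceeds this value. The number of misclassified ghosts is then $\mathrm{Bin}(n',\epsilon)$. By the standard bound on the binomial median, it is at least $\lfloor n'\epsilon\rfloor>n't_*$ with probability at least $1/2$. Hence

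$$\Pr[\mathsf{err}_\theta(S)>t_*+1/n']\le\delta.$$

Since $1/n'=O(\xi)$, the theorem follows. □

## B. PROOFS OF THEOREM 3.2 AND PROPOSITION 3.3

**Upper bounds.** Taking $\delta=1/n$ and $n\to\infty$ in Theorem 3.1 gives

$$\mathcal E^+\le q+(1+c\ln w/\sqrt w)\Psi.$$

For $\beta=0$, take $g=j=h$. Then $q=0$, $\Psi=\theta\tau y/h$ and $w\ge\tau y/2\ge y$. Together with Lemma A.1 and $\mathcal E^+\le1$, this proves the upper bounds in (a) and (b).

For (c), fix $\gamma$ with $1/(2(1-p))<\gamma<1$ and take $g=\lceil\gamma k\rceil$. As $k\to\infty$, the law of large numbers gives $q\to0$, while $w\to\infty$ and $\Psi\to\theta\tau\gamma/(1-\gamma)$. As $\gamma$ decreases to $1/(2(1-p))$, the ratio $\gamma/(1-\gamma)$ tends to $1/(1-2p)$.

**The construction.** Choose unit vectors $u_1,\dots,u_\tau$ and $\eta\in(0,1/4]$, depending only on $d$, such that the pairwise distances are at least $1+4\eta$. Given $\nu>0$, put $H=\lceil n/(\tau\nu)\rceil$. Divide $X$ into cubes of side $4r=1/\lceil H^{1/d}\rceil$, and call $H$ of their centres *hubs*.

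Around each hub $z$, place the $\tau$ *clusters* $U(z+ru_i,\eta r)$. They are disjoint and lie in the hub's cube. Let $D$ be uniform on the union of all clusters. Since $r\ge1/(8H^{1/d})$, its density is at most

$$B_d=\frac{8^d}{\tau\eta^d\operatorname{vol}U(0,1)}.$$

Take $C$ constant, so that $C\in\mathcal C_L$ for every $L$. As $n\to\infty$, the numbers of sample points in any fixed number of clusters converge to independent Poisson variables of mean $\nu$.

A point of a cluster is within $(1+\eta)r$ of its hub. It is at least $(1+2\eta)r$ from the other clusters of that hub, and at least $(2-2\eta)r$ from the clusters of other hubs. It is thus closer to its hub than to any other cluster. For any positive integers with $g+j=k+1$, this has the following consequence.

> (∗) If $j$ fakes are placed at a hub, and one of its clusters contains fewer than $g$ genuine points, then every point of that cluster has at most $g-1$ genuine points among its $k$ nearest neighbours.

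Indeed, the $g$th genuine neighbour lies in another cluster and comes after all $j$ fakes. All fakes below carry the wrong label.

**Two attacks for $\beta=0$.** Take $g=j=h$, and let $P(\nu)=\Pr[\mathrm{Poisson}(\nu)<h]$. The budget pays for $\lfloor\theta n/h\rfloor$ hubs, and the ratio of this number to $H$ tends to $\theta\tau\nu/h$. Attacking a fixed set of hubs gives, by (∗),

$$\mathcal E^-\ge P(\nu)\min\{1,\theta\tau\nu/h\}. \tag{7}$$

Alternatively, attack only hubs all of whose clusters contain fewer than $h$ genuine points. The fraction of such hubs tends in probability to $P(\nu)^\tau$, by the Poisson limit for pairs of hubs and Chebyshev's inequality. Each attacked hub contributes error $1/H$, so

$$\mathcal E^-\ge\min\{P(\nu)^\tau,\theta\tau\nu/h\}. \tag{8}$$

**Lower bound in (b).** Let $y\ge e$ be large enough that $\varepsilon=4\sqrt{\ln y/y}\le1/2$, and put $y_1=(1-\varepsilon)y$. Recall that $\Psi=\theta\tau y/h$.

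If $y_1<h$, take $\nu=(1-\varepsilon)y_1$. The Poisson Chernoff bound gives $1-P(\nu)\le e^{-\varepsilon^2y_1/2}\le y^{-4}$. By (7),

$$\mathcal E^-\ge(1-y^{-4})(1-\varepsilon)^2\min\{1,\Psi\}.$$

If $y_1\ge h$, take $\nu=y_1$. By (2),

$$I_h(\nu)\le I_h(y)-\varepsilon^2y/4=\tau^{-1}\ln(1/\theta)-4\ln y.$$

Using $h!\le e\sqrt h\,(h/e)^h$, we get

$$P(\nu)\ge\frac{e^{-\nu}\nu^{h-1}}{(h-1)!}\ge\frac{e^{-I_h(\nu)}}{ey}\ge\theta^{1/\tau}y.$$

Hence $P(\nu)^\tau\ge\theta y^\tau\ge\theta\tau y\ge\theta\tau\nu/h$, and (8) gives $\mathcal E^-\ge(1-\varepsilon)\Psi$. This proves (b).

**Lower bound in (a).** Part (b) gives an absolute constant $y_0$ such that $\mathcal E^-\ge\frac12\min\{1,\Psi\}$ whenever $y\ge y_0$. For $y<y_0$, use (7) with $\nu=h/2$. Markov's inequality gives $P(\nu)\ge1/2$, so

$$\mathcal E^-\ge\tfrac14\min\{1,\theta\tau\}\ge\frac{\min\{1,\Psi\}}{4y_0}.$$

By Lemma A.1, $\Psi\ge\theta(\tau+k^{-1}\ln(1/\theta))$, which proves (a).

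**Lower bound in (c).** Choose the constant concept whose labels are flipped with probability $p$. Fix $0<\gamma'<\gamma<1/(2(1-p))$. Put $g=\lfloor\gamma k\rfloor$, $j=k+1-g$ and $\nu=\gamma'k$. Place $j$ fakes at as many hubs as the budget allows, chosen independently of $S$.

By (∗), a point in a cluster of an attacked hub is misclassified unless one of two events occurs: the cluster contains at least $g$ genuine points, or the point's $g-1$ nearest genuine neighbours include at least $h$ correct labels. As $n\to\infty$, the sum of their probabilities tends to

$$\Pr[\mathrm{Poisson}(\nu)\ge g]+\Pr[\mathrm{Bin}(g-1,1-p)\ge h].$$

This tends to 0 as $k\to\infty$. The limiting fraction of attacked hubs is $\min\{1,\theta\tau\nu/j\}$, so

$$\liminf_{k\to\infty}\mathcal E^-\ge\min\{1,\theta\tau\gamma'/(1-\gamma)\}.$$

Letting $\gamma'$ and $\gamma$ increase to $1/(2(1-p))$ completes the proof of Theorem 3.2. □

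**Proof of Proposition 3.3.** Put $t=(4k/n)^{1/d}\le1$ and $a=t/(32(2\sqrt d)^{d-1})$. Let $C$ be the indicator of the slab $\{x_1\le a\}$, which belongs to $\mathcal C_1$.

Each $x$ in the slab lies in a cube of side $t$ inside $X$. By Chebyshev's inequality, this cube contains at least $k$ sample points with probability at least $5/9$. In that case all $k$ neighbours of $x$ are within distance $\sqrt d\,t$.

The expected number of sample points of the slab within that distance is at most $na(2\sqrt d\,t)^{d-1}=k/8$. By Markov's inequality, this number reaches $k/2$ with probability at most $1/4$. So $x$ is misclassified with probability at least $5/9-1/4>1/4$, and the expected error is at least $a/4$. □
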